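\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\bm}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Optimality of discounted BFN]{Worst-case optimality of discounted back and forth nudging among adjoint-free methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
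We determine how well the output error of a dissipative linear system can be minimized if the model can be run forward and backward in time but its adjoint is not available. Suppose that the dissipation is bounded by $q$, that the output operator is a contraction, and that the output carries at least a fraction $\theta$ of the energy of every trajectory on $[0,T]$. We identify a threshold $\theta_*=\theta_*(qT)$ such that for $\theta>\theta_*$, back and forth nudging with slowly vanishing gains and a scalar discount depending only on $q$ and $T$ converges to an estimate whose squared output error is at most $\theta/(\theta-\theta_*)$ times the minimum. No adjoint-free method that probes the model in a dimension-independent number of additional directions guarantees a smaller factor, and for $\theta\le\theta_*$ none guarantees a finite one. This lower bound holds for time-invariant systems if $qT\le1$ or $\theta=1$, and for time-varying systems in all cases. The threshold satisfies $\theta_*(\tau)\sim\tau^2/48$ as $\tau\to0$ and $1-\theta_*(\tau)\sim(\log\tau)/\tau$ as $\tau\to\infty$.
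\end{abstract}

\maketitle

\section{Introduction}

The standard estimate for the initial state of a linear system, given noisy measurements on an interval $[0,T]$, is the state $x^o$ that minimizes the squared output error $J$. Gradient methods for finding it need a solver for the adjoint equation. One reason for introducing the \emph{back and forth nudging} (BFN) method in \cite{AB05} by Auroux and Blum was to do without such a solver. The method only runs the model itself, in both time directions, with a feedback term.

It was shown in \cite{Aalto} by Aalto that nothing is lost in this way if the generator $A$ is skew-adjoint: under exact observability, BFN with colocated feedback and suitably vanishing gains converges to $x^o$. If $A+A^*=-Q$ with a small $Q\ge0$, the same holds after the feedback is multiplied by $e^{At}e^{A^*t}$. This correction brings the adjoint back, and so it is proposed in \cite[Section~4]{Aalto} to replace it by a scalar discount $k(t)$, at the price of a bias for which upper bounds are given. One may ask how much dissipation a scalar discount can tolerate, and whether the bias could be reduced by other gains, by storing and recombining the iterates, or by a different algorithm that also avoids the adjoint.

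We answer these questions in the worst case over systems with $0\le Q\le qI$ and $\norm{C}\le1$ whose output carries at least a fraction $\theta$ of the energy of each trajectory. In Section~\ref{sec:setup} we define adjoint-free methods and a threshold $\theta_*$ that depends only on $\tau=qT$. The methods may use unlimited computation, randomness, any number of observer sweeps, and a fixed number of probes of the model in directions of their choice. Our main result is that the smallest factor $R$ for which such a method can guarantee $\mathbb{E}J(\hat x)\le RJ(x^o)$ is
\begin{equation} \label{eq:Rstar}
R_*=\begin{cases} \theta/(\theta-\theta_*), & \theta>\theta_*, \\ \infty, & \theta\le\theta_*. \end{cases}
\end{equation}
For $\theta>\theta_*$ it is attained by BFN with a discount that depends only on $q$ and $T$ (Section~\ref{sec:upper}). The matching lower bound is proved in Sections~\ref{sec:extremal} and~\ref{sec:lower}. It holds for all parameter values if the generator may depend on time, and for time-invariant systems if $\tau\le1$ or $\theta=1$. The hypothesis of the convergence theorem for dissipative systems \cite[Theorem~3.2]{Aalto} forces $\norm{Q}T<1$, so its whole range is covered. For time-invariant systems with $\tau>1$ and $\theta<1$ we obtain a weaker lower bound, and we do not determine the exact factor there.

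In Section~\ref{sec:size} we find the asymptotics of $\theta_*$ for small and large $\tau$, together with explicit discounts that attain them. If $\norm{C}=1$ and $\delta$ is the usual observability constant, the convergence condition of \cite[Lemma~3.1]{Aalto} requires $\norm{Q}T<2\delta/T$. For small $\delta/T$, our results replace it by $\norm{Q}T<(1+o(1))\sqrt{48\,\delta/T}$, and neither the square root nor the constant $48$ can be improved.

All Hilbert spaces are real and separable. The norm and the inner product of $L^2(0,T;\Hs)$ are written $\norm{\cdot}_2$ and $\ip{\cdot,\cdot}_2$ for any $\Hs$, and distances between functions of time are taken in this norm. Operators on $\Hs$ act on such functions pointwise. We abbreviate $(E^{-1})^*$ to $E^{-*}$.

\section{Problem setup and adjoint-free methods} \label{sec:setup}

Fix $T>0$, $q>0$ and $\theta\in(0,1]$, and set $\tau=qT$. The model is
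\[
\dot z[x]=A(t)z[x]+f, \qquad z[x](0)=x,
\]
in a state space $\Xs$, with a known load $f\in L^1(0,T;\Xs)$. Given an output operator $C:\Xs\to\Ys$ and an arbitrary measurement $y\in L^2(0,T;\Ys)$, the cost function is
\[
J(x)=\tfrac12\norm{y-Cz[x]}_2^2 .
\]
We assume that $A(t)=A_0+B(t)$, where $A_0$ is skew-adjoint and possibly unbounded, and $B(t)$ is bounded, norm continuous in $t$, and satisfies
\begin{equation} \label{eq:diss}
0\le Q(t):=-B(t)-B(t)^*\le qI .
\end{equation}
Constant $B$ gives the essentially skew-adjoint and dissipative generators of \cite{Aalto}.

The evolution operators are $E(t,s)=e^{A_0t}\tilde E(t,s)e^{-A_0s}$ for $t,s\in[0,T]$, where $\tilde E$ is generated by the bounded, strongly continuous family $\tilde B(t)=e^{-A_0t}B(t)e^{A_0t}$. Write $E(t)=E(t,0)$. A function $u(t)=E(t)x$ is called a \emph{trajectory}, and $\Us$ is the space of all trajectories. For $u\in\Us$ and $w(t)=E(t)^{-*}x$ we have
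\begin{equation} \label{eq:energy}
\frac{d}{dt}\norm{u}^2=-\ip{Qu,u}, \qquad \frac{d}{dt}\norm{w}^2=\ip{Qw,w},
\end{equation}
and therefore
\begin{equation} \label{eq:Ebounds}
e^{-q(t-s)/2}\norm{x}\le\norm{E(t,s)x}\le\norm{x} \qquad \text{for } s\le t .
\end{equation}

Let $\Sys(q,\theta)$ be the class of all such systems for which
\begin{equation} \label{eq:obs}
\norm{C}\le1 \qquad\text{and}\qquad \norm{Cu}_2^2\ge\theta\norm{u}_2^2 \quad\text{for all } u\in\Us .
\end{equation}
This is a dimensionless form of exact observability, $\norm{Cu}_2^2\ge\delta\norm{u(0)}^2$. By \eqref{eq:Ebounds}, the best constants satisfy $\theta Te^{-\tau}\le\delta\le\theta T$. In particular, $J$ has a unique minimizer $x^o$. We denote its residual by $\chi=y-Cz[x^o]$.

A \emph{discount} is a positive function $k$ on $[0,T]$ with
\[
\int_0^Tk(t)\,dt=1 \qquad\text{and}\qquad e^{-q(t-s)}k(s)\le k(t)\le k(s) \quad\text{for } s\le t .
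\]
The discounts form a convex set $\Ds$, which is compact in $C[0,T]$ by the Arzel\`a--Ascoli theorem. The discounted BFN method with gains $\kappa_j>0$ and initial guess $x_0$ solves, for $j=1,2,\dots$,
\begin{equation} \label{eq:BFN}
\begin{cases}
\dot z_j^+=Az_j^++f+\kappa_jk(t)C^*(y-Cz_j^+), & z_j^+(0)=x_{j-1},\\
\dot z_j^-=Az_j^-+f-\kappa_jk(t)C^*(y-Cz_j^-), & z_j^-(T)=z_j^+(T),
\end{cases}
\end{equation}
and sets $x_j=z_j^-(0)$. The second equation is solved backward in time, and solutions are understood in the mild sense.

Next we specify its competitors. For $v_1,\dots,v_i\in\Xs$, let $\Ks_i$ be the smallest closed subspace of $\Xs$ that contains these vectors, contains $f(t)$ and $C^*y(t)$ for almost every $t$, and is invariant under $C^*C$ and all $E(t,s)$. An \emph{adjoint-free method with $N$ probes} knows $T,q,\theta,C,f$ and $y$, and it learns about the dynamics as follows. It is first told $\Ks_0$ and the restrictions of all $E(t,s)$ to $\Ks_0$. For $i=1,\dots,N$, it chooses a \emph{probe} $v_i\in\Xs$ and is told $\Ks_i$ and the restrictions of all $E(t,s)$ to $\Ks_i$. Then it returns any vector $\hat x\in\Xs$. Its choices are measurable functions of what it has been told and of an independent random seed.

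All observer trajectories in \eqref{eq:BFN} with $x_0=0$ lie in $\Ks_0$ and are determined by the restricted operators, as Picard iteration shows. Hence the \emph{limit} of the BFN iteration is an adjoint-free method with no probes. The same holds for arbitrary scalar gains $k_j^\pm(t)$ of either sign, chosen adaptively, and for any extrapolation or Krylov acceleration of the iterates. A nonzero initial guess, a member of an ensemble, a new forcing direction, or a product $Av$ with an arbitrary vector $v$ costs one probe.

Convergence of BFN for exact data was proved in finite dimensions in \cite{AB05}, and for infinite-dimensional systems in \cite{RTW} by Ramdani \emph{et al.} Exact observability was relaxed in \cite{Haine} by Haine. Time-varying systems whose dissipation is dominated by $C^*C$ are treated in \cite{Brivadis} by Brivadis \emph{et al.}, and failures of the method for particular models are exhibited in \cite{FTV} by Farhat \emph{et al.} The diffusive variant introduced in \cite{ABN} by Auroux \emph{et al.} changes the sign of the dissipation in the backward phase; in our setting this amounts to running $A^*$. The closest work to ours is \cite{Aalto}, continued in \cite{Aalto2}, and we know of no earlier lower bound for the bias studied there.

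Computation without the adjoint has also been studied in linear algebra; see \cite{BHOT} by Boull\'e \emph{et al.} and \cite{HHT} by Halikias \emph{et al.} It is proved in \cite{DEM} by Derezi\'nski \emph{et al.} that solving an orthogonal $n\times n$ system to constant accuracy takes of the order of $n$ forward products. Our last step, in Section~\ref{sec:lower}, uses their idea of hiding a random orthogonal matrix. The difference here is that the backward model is available and approximates the adjoint, so that there is a finite optimal factor to be found. The proof of Theorem~\ref{thm:upper} combines the small-gain expansion of \cite{Aalto} with an angle estimate of a kind familiar from Petrov--Galerkin methods \cite{XZ}; compare also the analysis of unmatched transposes in \cite{EH} by Elfving and Hansen. The clock variable in Section~\ref{sec:extremal} is the device used in \cite{Howland} by Howland.

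\section{Results}

The threshold is defined through a special family of finite-dimensional systems. A \emph{cascade} is a continuous function $B:[0,T]\to\R^{m\times m}$, with any $m\ge2$, that satisfies \eqref{eq:diss} and whose last row vanishes off the diagonal. We write the solutions of $\dot u=Bu$ as $u=(b,d)\in\R^{m-1}\times\R$. Thus $d$ drives $b$, but $b$ has no effect on $d$. Define
\begin{equation} \label{eq:threshold}
\theta_B=\min_{u\ne0}\frac{\norm{b}_2^2}{\norm{u}_2^2}, \qquad \theta_*=\sup_B\theta_B ,
\end{equation}
where the minimum is over trajectories and the supremum over cascades. In words, $\theta_*$ measures how observable a cascade can be when its driving coordinate is not measured. Rescaling time shows that $\theta_*$ depends only on $\tau$.

We begin by relating this number to discounts. For $k\in\Ds$, define $U,V:\Xs\to L^2(0,T;\Xs)$ by
\[
(Ux)(t)=E(t)x, \qquad (Vx)(t)=k(t)E(t)^{-*}x .
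\]
The gradient of $J$ involves $U^*$, and we shall see that BFN uses $V^*$ in its place. The relevant measure of their difference is the \emph{mismatch}
\[
\mu(k,A)=\sup_{u\in\Us\setminus\{0\}}\frac{\dist(u,\ran V)^2}{\norm{u}_2^2}.
\]

\begin{lma} \label{lma:dual}
We have
\[
\min_{k\in\Ds}\,\sup_A\,\mu(k,A)=\theta_*,
\]
where the supremum is over all state spaces and all generators $A_0+B(t)$ satisfying \eqref{eq:diss}. In particular, the minimum is attained by a discount $k_*$ that depends only on $q$ and $T$.
\end{lma}

\begin{proof}
Since $V^*U=I$, the operator $\Pi_k=UV^*$, that is,
\[
(\Pi_kv)(t)=\int_0^Tk(s)E(t,s)v(s)\,ds,
\]
is a projection onto $\Us$. The operator $H=V^*V$ is boundedly invertible, and $P=VH^{-1}V^*$ is the orthogonal projection onto $\ran V$. We have $\Pi_kP=\Pi_k$ and $P\Pi_k=P$. The first identity gives $\norm{u}_2\le\norm{\Pi_k}\norm{Pu}_2$ for $u\in\Us$. The second gives $\norm{Pu}_2\le\norm{v}_2$ for $u=\Pi_kv$. Thus the infimum of $\norm{Pu}_2/\norm{u}_2$ over $\Us\setminus\{0\}$ is $1/\norm{\Pi_k}$, and
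\begin{equation} \label{eq:muPi}
\mu(k,A)=1-\norm{\Pi_k}^{-2}.
\end{equation}

Let $B$ be a cascade, let $d\ne0$ be the last coordinate of one of its trajectories, and put $v=(0,d)$. The last coordinate of $E(t,s)v(s)$ is $d(t)$ for every $s$. So $\Pi_kv$ is a trajectory with last coordinate $d$, and $\norm{v}_2^2\le(1-\theta_B)\norm{\Pi_kv}_2^2$. By \eqref{eq:muPi}, $\mu(k,B)\ge\theta_B$. Hence $\sup_A\mu(k,A)\ge\theta_*$ for every $k$. Since $\norm{\Pi_k}$ is bounded uniformly in $A$ by \eqref{eq:Ebounds}, this also shows that $\theta_*<1$.

For the converse, consider first the finite-dimensional equations $\dot u=B(t)u$ with continuous $B$ satisfying \eqref{eq:diss}. For $\norm{g}_2\le1$, put
\[
w(s)=\int_0^TE(t,s)^*g(t)\,dt, \qquad W(s)=\norm{w(s)}^2,
\]
so that $\norm{\Pi_k^*g}_2^2=\int_0^Tk^2W\,ds$. Let $\mathcal W\subset C[0,T]$ be the set of all functions $W$ obtained in this way, in all dimensions. This set is convex, because $B_1\oplus B_2$ and $\sqrt{a}\,g_1\oplus\sqrt{1-a}\,g_2$ produce $aW_1+(1-a)W_2$. By the minimax theorem \cite{Sion}, minimum and supremum may be interchanged for a separately continuous function that is convex on a compact convex set in its first argument and concave on a convex set in its second. Therefore
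\begin{equation} \label{eq:minimax}
\min_{k\in\Ds}\,\sup_{W\in\mathcal W}\int_0^Tk^2W\,ds=\sup_{W\in\mathcal W}\,\min_{k\in\Ds}\int_0^Tk^2W\,ds .
\end{equation}
The minimum on the left is attained at some $k_*$ by lower semicontinuity.

We claim that the right hand side is at most $1/(1-\theta_*)$. Take $W\not\equiv0$, arising from $B$ and $g$ in dimension $m$. After adding a zero block we may assume $m\ge2$. Since $w(s)=E(s)^{-*}w(0)$, the function $W$ is positive, and $0\le\dot W\le qW$ by \eqref{eq:energy}. Put $\lambda=(\int_0^TW^{-1}ds)^{-1}$. Then $k=\lambda/W$ belongs to $\Ds$ and $\int_0^Tk^2W\,ds=\lambda$. It remains to find a cascade whose ratio in \eqref{eq:threshold} is at least $1-1/\lambda$.

Let $h=w/\norm{w}$ and $\Omega=\dot hh^*-h\dot h^*$. Solve $\dot Z=\Omega Z$ with an orthogonal matrix $Z(0)$ whose last column is $h(0)$. As $\Omega$ is skew-symmetric and $\Omega h=\dot h$, the matrix $Z(s)$ is orthogonal with last column $h(s)$. If $\dot u=Bu$, then $Z^*u$ solves the equation with the continuous coefficient $\hat B=Z^*(B-\Omega)Z$, which satisfies \eqref{eq:diss}. The last coordinate of $Z^*u$ is
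\[
d(s)=\frac{\ip{u(s),w(s)}}{\sqrt{W(s)}}=\frac{\ip{u,g}_2}{\sqrt{W(s)}} .
\]
Thus $\dot d=-\dot Wd/(2W)$ for every trajectory, which means that $\hat B$ is a cascade. Moreover, $\norm{d}_2^2=\ip{u,g}_2^2/\lambda\le\norm{u}_2^2/\lambda$, so $\theta_{\hat B}\ge1-1/\lambda$. This proves the claim. By \eqref{eq:minimax}, $\norm{\Pi_{k_*}}^2\le1/(1-\theta_*)$ in finite dimensions.

For a general generator, conjugation by the pointwise unitary operator $e^{A_0t}$ lets us replace $E$ by $\tilde E$ without changing $\norm{\Pi_{k_*}}$. Let $P_n$ be orthogonal projections of finite rank that converge strongly to $I$. The compressions $P_n\tilde B(t)P_n$ to $P_n\Xs$ are norm continuous and satisfy \eqref{eq:diss}. By the Dyson series, their evolution operators satisfy $\tilde E_n(t,s)P_n\to\tilde E(t,s)$ strongly and boundedly. By dominated convergence, the bound for $\norm{\Pi_{k_*}}$ passes to the limit, and \eqref{eq:muPi} gives $\mu(k_*,A)\le\theta_*$.
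\end{proof}

\subsection{The discounted BFN method} \label{sec:upper}

The mismatch controls both the convergence of the iteration and the quality of its limit.

\begin{thm} \label{thm:upper}
Consider a system in $\Sys(q,\theta)$ and a discount $k$ with $\mu(k,A)\le\mu<\theta$. Let $\kappa_j\to0$ and $\sum_j\kappa_j=\infty$. Then the estimates $x_j$ of \eqref{eq:BFN} converge in norm to a limit $\tilde x$ that does not depend on $x_0$, and
\begin{equation} \label{eq:upper}
J(\tilde x)\le\frac{\theta}{\theta-\mu}\,J(x^o), \qquad
\norm{\tilde x-x^o}^2\le\frac{\mu}{\delta(\theta-\mu)}\norm{\chi}_2^2 .
\end{equation}
In particular, if $\theta>\theta_*$ and $k=k_*$, then $J(\tilde x)\le R_*J(x^o)$ for every system in $\Sys(q,\theta)$ and all data.
\end{thm}

\begin{proof}
Subtracting $z[0]$ from the states and $Cz[0]$ from $y$, we may assume $f=0$. Let $H$ and $P$ be as in the previous proof, and put $r=\sqrt{\mu/\theta}<1$. By \eqref{eq:obs}, every trajectory satisfies
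\begin{equation} \label{eq:angle}
\norm{Cu-CPu}_2\le\sqrt\mu\,\norm{u}_2\le r\norm{Cu}_2 .
\end{equation}
Equip $\Xs$ with the equivalent inner product $\ip{x,x'}_*=\ip{x,H^{-1}x'}$, and set $M=V^*C^*CU$. For $u=Ux$ we have $Pu=VH^{-1}x$ and $\norm{x}_*=\norm{Pu}_2\le\norm{u}_2$. Hence
\begin{equation} \label{eq:coercive}
\ip{Mx,x}_*=\ip{Cu,CPu}_2\ge(1-r)\norm{Cu}_2^2\ge c\norm{x}_*^2, \qquad c=(1-r)\theta .
\end{equation}
By the Lax--Milgram lemma, $M$ is invertible. Define $\tilde x=M^{-1}V^*C^*y$.

The substitution $z_j^\pm=E(t)\xi^\pm$ turns \eqref{eq:BFN} into
\[
\dot\xi^\pm=\pm\kappa_jk(t)E(t)^{-1}C^*\big(y-CE(t)\xi^\pm\big).
\]
By Gr\"onwall's inequality, $\xi^\pm(t)-x_{j-1}=\mathcal O(\kappa_j)(\norm{x_{j-1}}+\norm{y}_2)$ uniformly in $t$. Integrating both equations therefore gives
\begin{equation} \label{eq:sweep}
x_j-\tilde x=(I-2\kappa_jM)(x_{j-1}-\tilde x)+\mathcal O(\kappa_j^2)\big(\norm{x_{j-1}}+\norm{y}_2\big).
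\end{equation}
By \eqref{eq:coercive}, $\norm{I-2\kappa M}_*\le1-2c\kappa+\mathcal O(\kappa^2)$. So for some constant $K$ and all large $j$, the errors $\varepsilon_j=\norm{x_j-\tilde x}_*$ satisfy
\[
\varepsilon_j\le(1-c\kappa_j)\varepsilon_{j-1}+K\kappa_j^2 .
\]
Given $\eta>0$, eventually $K\kappa_j\le c\eta$, and then $\varepsilon_j-\eta\le(1-c\kappa_j)(\varepsilon_{j-1}-\eta)$. Since $\sum_j\kappa_j=\infty$, we get $\limsup_j\varepsilon_j\le\eta$. Thus $x_j\to\tilde x$.

Now let $u=U(x^o-\tilde x)$ and $\tilde\chi=y-CU\tilde x=\chi+Cu$. Optimality of $x^o$ gives $\chi\perp Cu$. The equation $V^*C^*\tilde\chi=0$ gives $\tilde\chi\perp CPu$. By \eqref{eq:angle},
\[
\norm{Cu}_2^2=\ip{\tilde\chi,Cu-CPu}_2\le r\norm{\tilde\chi}_2\norm{Cu}_2 .
\]
Together with $\norm{\tilde\chi}_2^2=\norm{\chi}_2^2+\norm{Cu}_2^2$, this yields $\norm{Cu}_2^2\le\frac{\mu}{\theta-\mu}\norm{\chi}_2^2$, which implies both inequalities in \eqref{eq:upper}. The last assertion follows from Lemma~\ref{lma:dual}.
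\end{proof}

None of the constants in this proof depends on the dimension of $\Xs$. Note also that for the corrected feedback $\kappa_jE(t)E(t)^*C^*$ of \cite{Aalto}, equation \eqref{eq:sweep} holds with $U$ in place of $V$. Then $M$ is the observability Gramian, and the iteration converges to $x^o$ for all $q$ and $\theta$. The threshold is thus caused by the absence of the adjoint.

\subsection{Extremal systems} \label{sec:extremal}

Call a finite-dimensional system \emph{triangular} if $\Xs=\Ys$ is an orthogonal sum $\Xs_1\oplus\Xs_2$ such that $A(t)\Xs_1\subset\Xs_1$ for all $t$ and $C=I\oplus C_2$. Let $\Us_1$ be the space of trajectories with values in $\Xs_1$. For a trajectory $u=(b,d)$, put
\[
\beta(u)=\dist(b,\Us_1)^2, \qquad \alpha(u)=\norm{C_2d}_2^2 .
\]
A large ratio $\beta/\alpha$ means that the second component of the state is seen mainly through its effect on the first, although feedback acting on the first component cannot change it.

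\begin{lma} \label{lma:extremal}
Let $1\le R<R_*$. Then $\Sys(q,\theta)$ contains a triangular system with a trajectory $u$ such that
\begin{equation} \label{eq:goal}
\beta(u)>(R-1)\alpha(u).
\end{equation}
If $\tau\le1$ or $\theta=1$, the system can be chosen time-invariant.
\end{lma}

\begin{proof}
\emph{Step 1: a time-varying system.} The assumption on $R$ says that $\theta_*>(R-1)(\theta-\theta_*)_+$. Choose a cascade $B$ with $\theta_B>(R-1)(\theta-\theta_B)_+$. Let $u_0=(b_0,d_0)$ attain the minimum in \eqref{eq:threshold}, with $\norm{u_0}_2=1$. The quadratic form $\norm{b}_2^2-\theta_B\norm{u}_2^2$ is nonnegative on $\Us$ and vanishes at $u_0$. Hence $(1-\theta_B)\ip{b_0,b}_2=0$ for all $(b,0)\in\Us_1$, and so $\beta(u_0)=\norm{b_0}_2^2=\theta_B$. Put
\[
\gamma=\min\Big\{1,\frac{1-\theta}{1-\theta_B}\Big\}, \qquad C=\diag\big(1,\dots,1,\sqrt{1-\gamma}\big).
\]
Every trajectory satisfies
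\[
\norm{Cu}_2^2=\norm{u}_2^2-\gamma\norm{d}_2^2\ge\big(1-\gamma(1-\theta_B)\big)\norm{u}_2^2\ge\theta\norm{u}_2^2 .
\]
Also $\alpha(u_0)=(1-\gamma)(1-\theta_B)=(\theta-\theta_B)_+$, so that
\begin{equation} \label{eq:strict}
\theta_B>(R-1)(1-\gamma)(1-\theta_B).
\end{equation}
This is \eqref{eq:goal}, and the first assertion is proved.

For the second assertion, if $\theta<1$, we decrease $\gamma$ slightly, so that \eqref{eq:strict} still holds and
\begin{equation} \label{eq:slack}
\gamma(1-\theta_B)<1-\theta .
\end{equation}
If $\theta=1$, then $\gamma=0$, and the next step is not needed.

\emph{Step 2: shifted time windows.} We are going to make time a part of the state, so we need observability for every starting time. Extend $B$ to an even, $2T$-periodic, continuous function on $\R$. Let $\zeta$ be the $2T$-periodic extension of the indicator function of $[0,T]$. We claim that if $\tau\le1$, every solution $u=(b,d)$ on $\R$ satisfies
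\begin{equation} \label{eq:window}
\int_s^{s+T}\zeta\,d^2\,dt\le(1-\theta_B)\int_s^{s+T}\norm{u}^2dt \qquad\text{for all } s\in\R .
\end{equation}
By periodicity it suffices to consider $s\in[-T,T]$. The case $s=0$ is the definition of $\theta_B$. For $s\in[-T,0]$, the left hand side is no larger than at $s=0$, and the right hand side is no smaller because $\norm{u}$ is nonincreasing. For $s\in[0,T]$, put $\lambda=1/(1-\theta_B)$ and
\[
F(s)=\int_s^{s+T}\norm{u}^2dt-\lambda\int_s^Td^2\,dt .
\]
The last diagonal entry of $B$ is nonpositive, so $d^2$ is nonincreasing. Using this and \eqref{eq:energy}, we get
\begin{align*}
F'(s)&\ge-q\int_s^{s+T}\norm{u}^2dt+\lambda d(s)^2\\
&=-qF(s)+\lambda\Big(d(s)^2-q\int_s^Td^2\,dt\Big)\ge-qF(s)+\lambda(1-\tau)d(s)^2 .
\end{align*}
Thus $e^{qs}F(s)$ is nondecreasing. Since $F(0)\ge0$, \eqref{eq:window} follows.

\emph{Step 3: a time-invariant system.} On $\Hs=L^2(\R/2T\mathbb Z;\R^m)$, the operator $\mathcal A=-\partial_s+B(s)$ generates the contraction semigroup
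\begin{equation} \label{eq:clock}
(e^{\mathcal At}\varphi)(s+t)=E(s+t,s)\varphi(s),
\end{equation}
where $E$ belongs to the extended $B$. Let $\Gamma$ be the orthogonal projection on $\Hs$ given by $\Gamma\varphi=(0,\dots,0,\zeta\varphi_m)$. If $\tau\le1$, integration of \eqref{eq:window} over one period in $s$ gives
\begin{equation} \label{eq:clockobs}
\norm{\Gamma v}_2^2\le(1-\theta_B)\norm{v}_2^2 \qquad\text{for all } v(t)=e^{\mathcal At}\varphi .
\end{equation}

Let $\Hs_n\subset\Hs$ consist of the trigonometric polynomials of degree at most $n$, and let $P_n$ be the orthogonal projection onto $\Hs_n$. Let $\Phi_n$ be convolution with the Fej\'er kernel $\phi_n$ of degree $n$. It is a self-adjoint contraction with range $\Hs_n$, it commutes with $\partial_s$, and it converges strongly to $I$. On the state space $\Hs_n$ define
\[
A_n=-\partial_s+P_nB, \qquad C_n=(I-\gamma\Phi_n\Gamma\Phi_n)^{1/2}.
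\]
Then $0\le-A_n-A_n^*\le qI$ and $\norm{C_n}\le1$. The system is triangular, with $\Xs_1$ consisting of the polynomials whose last coordinate vanishes.

For $x\in\Hs_n$ we have $\Phi_nA_nx-\mathcal A\Phi_nx=(\Phi_nB-B\Phi_n)x$. Since $B$ is uniformly continuous,
\[
\norm{\Phi_nB-B\Phi_n}\le\int_{-T}^T\phi_n(r)\sup_s\norm{B(s-r)-B(s)}\,dr\to0 .
\]
Duhamel's formula and \eqref{eq:Ebounds} now show that every trajectory $u$ of $A_n$ satisfies
\begin{equation} \label{eq:intertwine}
\big\|\Phi_nu-e^{\mathcal A(\cdot)}\Phi_nu(0)\big\|_2\le\epsilon_n\norm{u}_2,
\end{equation}
where $\epsilon_n=Te^{\tau/2}\norm{\Phi_nB-B\Phi_n}\to0$. If $\theta<1$ and $\tau\le1$, then \eqref{eq:clockobs} and \eqref{eq:intertwine} give
\[
\norm{\Gamma\Phi_nu}_2\le\big(\sqrt{1-\theta_B}+2\epsilon_n\big)\norm{u}_2 .
\]
Since $\norm{C_nu}_2^2=\norm{u}_2^2-\gamma\norm{\Gamma\Phi_nu}_2^2$, it follows from \eqref{eq:slack} that $(A_n,C_n)\in\Sys(q,\theta)$ for large $n$. If $\theta=1$, this holds for every $\tau$ because $C_n=I$.

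\emph{Step 4: the trajectory.} Extend $u_0$ as a solution to $\R$. For $s\in[0,T]$, let $\beta_s$ be the squared distance in $L^2(s,s+T)$ from $(b_0,0)$ to the solutions with vanishing last coordinate, and let $\alpha_s=\int_s^{s+T}(1-\gamma\zeta)d_0^2\,dt$. Both are continuous in $s$; for $\beta_s$ this holds because the Gram matrix of a basis of those solutions is continuous and invertible. By \eqref{eq:strict}, $\beta_s>(R-1)\alpha_s$ on some interval $[0,s_0]$ with $0<s_0<T$.

Let $\varphi\in\Hs$ equal $u_0$ on $[0,s_0]$ and zero on the rest of the period. Write $v(t)=e^{\mathcal At}\varphi$ as $v=(b,d)$, where $d$ is the last coordinate. Let $\mathcal V_1$ be the space of trajectories of $\mathcal A$ with vanishing last coordinate. By \eqref{eq:clock},
\begin{equation} \label{eq:limitgoal}
\dist(b,\mathcal V_1)^2\ge\int_0^{s_0}\beta_s\,ds>(R-1)\int_0^{s_0}\alpha_s\,ds=(R-1)\big(\norm{d}_2^2-\gamma\norm{\Gamma v}_2^2\big).
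\end{equation}

Put $u_n(t)=e^{A_nt}P_n\varphi$ and write $u_n=(b_n,d_n)$. The function $P_nv$ solves $\frac{d}{dt}P_nv=A_nP_nv+P_nB(I-P_n)v$, so $u_n\to v$ in $L^2(0,T;\Hs)$ by Duhamel's formula. Hence also $\Phi_nu_n\to v$, and
\[
\alpha(u_n)=\norm{d_n}_2^2-\gamma\norm{\Gamma\Phi_nu_n}_2^2\to\norm{d}_2^2-\gamma\norm{\Gamma v}_2^2 .
\]
Let $p_n$ be the orthogonal projection of $b_n$ onto the space $\Us_1$ of the $n$th system. The norms $\norm{p_n}_2$ are bounded, so $\dist(\Phi_np_n,\mathcal V_1)\to0$ by \eqref{eq:intertwine}. Therefore
\[
\sqrt{\beta(u_n)}=\norm{b_n-p_n}_2\ge\norm{\Phi_nb_n-\Phi_np_n}_2\ge\dist(b,\mathcal V_1)-o(1).
\]
By \eqref{eq:limitgoal}, $u_n$ satisfies \eqref{eq:goal} for large $n$.
\end{proof}

\subsection{General adjoint-free methods} \label{sec:lower}

We can now show that Theorem~\ref{thm:upper} with $k=k_*$ cannot be improved by changing the algorithm, unless the number of probes is proportional to the dimension.

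\begin{thm} \label{thm:lower}
Let $1\le R<R_*$. There is an integer $L=L(q,T,\theta,R)$ with the following property. For every $N\ge0$ and every adjoint-free method with $N$ probes, there are a system in $\Sys(q,\theta)$ of dimension $L(N+1)$ and a measurement $y$, with $f=0$, such that the returned estimate satisfies
\[
\mathbb E\,J(\hat x)>R\,J(x^o),
\]
where the expectation is over the seed of the method. If $\tau\le1$ or $\theta=1$, the system can be chosen time-invariant.
\end{thm}

\begin{proof}
Take the triangular system and the trajectory $u=(b,d)$ of Lemma~\ref{lma:extremal}. Write $\alpha=\alpha(u)$, $\beta=\beta(u)$ and $p=\dim\Xs_2$. Subtracting an element of $\Us_1$ from $u$, we may assume that $b\perp\Us_1$ and $\norm{b}_2^2=\beta$. By \eqref{eq:goal}, $\beta>0$ and there is an integer $n_0$ with
\begin{equation} \label{eq:n0}
1-\frac p{n_0}>\frac{R\alpha}{\alpha+\beta}.
\end{equation}
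Let $L=n_0\dim\Xs$ and $n=n_0(N+1)$. For an orthogonal $n\times n$ matrix $O$, consider on $(\Xs_1\otimes\R^n)\oplus(\Xs_2\otimes\R^n)$ the generator and the measurement
\[
A_O=\bm{A_{11}\otimes I & A_{12}\otimes O\\ 0 & A_{22}\otimes I}, \qquad y=\bm{b\otimes e_1\\0},
\]
with output operator $C\otimes I$. Here $A_{ij}$ are the blocks of $A$, and $e_1$ is the first basis vector of $\R^n$. The orthogonal map $I\oplus(I\otimes O)$ commutes with $C\otimes I$ and transforms $A_O$ into $A\otimes I$. So the system belongs to $\Sys(q,\theta)$. It has the trajectory $(b\otimes e_1,d\otimes O^*e_1)$, whose multiples give
\begin{equation} \label{eq:optcost}
2J(x^o)\le\min_{a\in\R}\big((1-a)^2\beta+a^2\alpha\big)=\frac{\alpha\beta}{\alpha+\beta}.
\end{equation}

For a subspace $S\subset\R^n$, put $\mathcal Z_S=(\Xs_1\otimes\R^n)\oplus(\Xs_2\otimes S)$. This space contains the values of $(C\otimes I)^*y$, and it is invariant under $C^*C\otimes I$ and $A_O(t)$. The restriction of $A_O(t)$ to it depends on $O$ only through $O|_S$. Consequently, if the probes $v_1,\dots,v_i$ lie in $\mathcal Z_S$, then $\Ks_i\subset\mathcal Z_S$, and everything the method has been told is determined by $O|_S$. Any further vector can be included in $\mathcal Z_S$ by adding at most $p$ dimensions to $S$.

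Fix the seed. By the previous paragraph, the method can be simulated by evaluating $O$ on orthonormal vectors $s_1,s_2,\dots$, each chosen as a function of the earlier vectors and their images. We treat the returned vector $\hat x$ as one more probe, and add vectors if necessary to reach exactly $l=p(N+1)<n$ of them. Then $\hat x\in\mathcal Z_S$, where $S$ is the span of $s_1,\dots,s_l$.

Let $G$ be the orthogonal projection of $\R^n$ onto $(OS)^\perp$, and let $(\hat b,\hat d)$ be the trajectory starting from $\hat x$. Since $\hat d$ takes values in $\Xs_2\otimes S$, the coupling term $(A_{12}\otimes O)\hat d$ is annihilated by $I\otimes G$. Thus $(I\otimes G)\hat b$ belongs to $\Us_1\otimes\R^n$, which is orthogonal to $b\otimes Ge_1$. It follows that
\begin{equation} \label{eq:algcost}
2J(\hat x)\ge\big\|(I\otimes G)(b\otimes e_1-\hat b)\big\|_2^2\ge\beta\norm{Ge_1}^2 .
\end{equation}

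Now draw $O$ from the Haar measure. By its invariance, the conditional law of $Os_i$, given the earlier vectors and their images, is uniform on the unit sphere of $\{Os_1,\dots,Os_{i-1}\}^\perp$; see \cite[Theorem~3.1]{DEM}. So $Os_1,\dots,Os_l$ is a uniformly distributed orthonormal family, and the mean of $\norm{Ge_1}^2$ is $1-l/n=1-p/n_0$. Averaging \eqref{eq:algcost} over $O$ and the seed, we find one $O$ for which $2\,\mathbb EJ(\hat x)\ge\beta(1-p/n_0)$. The theorem follows from \eqref{eq:n0} and \eqref{eq:optcost}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:Rstar}. For $\tau>1$ and $\theta<1$, one can still carry out Steps~3 and~4 of Lemma~\ref{lma:extremal} with $\gamma=1-\theta$, because then $C_n^2\ge\theta I$ and \eqref{eq:window} is not needed. In view of \eqref{eq:strict}, Theorem~\ref{thm:lower} then holds with a time-invariant system for all $R<1+\theta_*/(\theta-\theta\theta_*)$. This is to be compared with $R_*=1+\theta_*/(\theta-\theta_*)_+$, and we do not know the exact time-invariant factor in this range.

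\section{Weak and strong dissipation} \label{sec:size}

Lemma~\ref{lma:dual} does not give $\theta_*$ or $k_*$ in closed form. However, it shows that every discount yields an upper bound for $\theta_*$, while every cascade yields a lower bound. The following choices match at both ends of the range of $\tau$.

\begin{thm} \label{thm:size}
Let $k_1,k_2\in\Ds$ be proportional to $e^{-qt/2}$ and to $1/(\tau+e^{qt})$, respectively. For every generator satisfying \eqref{eq:diss},
\begin{align}
\mu(k_1,A)&\le\frac{\tau-8\sinh(\tau/4)+2\sinh(\tau/2)}{\tau/2+1-e^{-\tau/2}}, \label{eq:k1}\\
\mu(k_2,A)&\le1-\frac1\tau\log\frac{1+\tau}{1+\tau e^{-\tau}} . \label{eq:k2}
\end{align}
On the other hand, for every $c>0$,
\begin{equation} \label{eq:logistic}
\theta_*\ge1-\Big(\frac1\tau+\frac1{c(1-e^{-\tau})}\Big)\log\frac{1+c}{1+ce^{-\tau}} .
\end{equation}
Consequently $\theta_*=\tau^2/48+\mathcal O(\tau^3)$ as $\tau\to0$, and $1-\theta_*\sim(\log\tau)/\tau$ as $\tau\to\infty$.
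\end{thm}

\begin{proof}
Rescale time so that $q=1$ and $T=\tau$. Let $t_0=\tau/2$ and $a(t)=e^{-(t-t_0)/2}$. For a trajectory $u$, the function $v(t)=a(t)E(t,t_0)^{-*}u(t_0)$ belongs to $\ran V$ when $k=k_1$. By \eqref{eq:Ebounds}, the spectrum of the positive factor in the polar decomposition of $E(t,t_0)$ lies between $1$ and $a(t)$. For $\sigma$ in that interval, $|\sigma-a(t)/\sigma|\le|1-a(t)|$. Hence
\[
\norm{u-v}_2^2\le\norm{u(t_0)}^2\int_{-\tau/2}^{\tau/2}(1-e^{-s/2})^2ds .
\]
By \eqref{eq:Ebounds}, also $\norm{u}_2^2\ge(\tau/2+1-e^{-\tau/2})\norm{u(t_0)}^2$. Dividing gives \eqref{eq:k1}.

Next, \eqref{eq:Ebounds} implies $\int_0^\tau\norm{E(t,s)}^2dt\le\tau+e^s$. By the Cauchy--Schwarz inequality,
\[
\norm{\Pi_{k_2}}^2\le\int_0^\tau k_2(s)^2(\tau+e^s)\,ds=\Big(\int_0^\tau\frac{ds}{\tau+e^s}\Big)^{-1},
\]
and \eqref{eq:k2} follows from \eqref{eq:muPi}.

For the lower bound, define $\psi(t)\in(0,\pi/2)$ by $\tan^2\psi=e^t/c$, and put
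\[
B=-\frac12\bm{\cos^2\psi & -2\sin\psi\cos\psi\\ 0 & \sin^2\psi}.
\]
The matrix $-B-B^*$ is an orthogonal projection, so $B$ is a cascade. Since $\dot\psi=\frac12\sin\psi\cos\psi$, it has the trajectories $u_1=(\sin\psi,\cos\psi)$ and $u_2=(1/\sin\psi,0)$. They satisfy
\[
\norm{u_1}_2^2=\ip{u_1,u_2}_2=\tau, \qquad \norm{u_2}_2^2=\tau+c(1-e^{-\tau}).
\]
Therefore
\[
1-\theta_B=\frac{\norm{\cos\psi}_2^2}{\min_{r\in\R}\norm{u_1-ru_2}_2^2}=\Big(\frac1\tau+\frac1{c(1-e^{-\tau})}\Big)\log\frac{1+c}{1+ce^{-\tau}},
\]
which proves \eqref{eq:logistic}.

With $c=e^{\tau/2}$, \eqref{eq:logistic} reads
\[
\theta_*\ge\frac12-\frac{\tau}{4\sinh(\tau/2)}=\frac{\tau^2}{48}+\mathcal O(\tau^4),
\]
and the right hand side of \eqref{eq:k1} is $\tau^2/48+\mathcal O(\tau^3)$. For large $\tau$, compare \eqref{eq:k2} with \eqref{eq:logistic} for $c=\tau\log\tau$.
\end{proof}

For example, these bounds give $0.0202<\theta_*(1)<0.0239$. The discount $k_1$ is the one used for the wave equation in \cite{Aalto}, and we see that it is asymptotically optimal for weak dissipation. For strong dissipation it is not. Already for $A=0$ one has $\norm{\Pi_{k_1}}^2=T\norm{k_1}_2^2\ge\tau/4$, whereas $\norm{\Pi_{k_2}}^2\le(1+o(1))\tau/\log\tau$ for every generator.

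For weak dissipation, the obstruction is visible in a time-invariant system with two states. The example also shows that the state error bound in \eqref{eq:upper} is asymptotically sharp.

\begin{thm} \label{thm:example}
Let $\rho=1-(\tau/4)^2/\sinh^2(\tau/4)$ and $\theta_0=\rho/(1+\rho)$. For $\theta_0\le\theta\le1$, the system
\[
A=\frac q4\bm{-1&2\\0&-1}, \qquad C=\diag\bigg(1,\sqrt{\frac{\theta-\theta_0}{1-\theta_0}}\bigg)
\]
belongs to $\Sys(q,\theta)$. With $f=0$, there is a measurement for which $\Ks_0=\R\times\{0\}$ and $x^o\notin\Ks_0$, and for which the following holds. If $\theta=\theta_0$, then $\chi=0$. If $\theta>\theta_0$, then
\[
\dist(x^o,\Ks_0)^2\ge\frac{\theta_0(1-\theta_0)}{\theta T(\theta-\theta_0)}\norm{\chi}_2^2>0 .
\]
\end{thm}

\begin{proof}
The eigenvalues of $-A-A^*$ are $0$ and $q$, so $A$ is a cascade. Its trajectories with $d(0)=1$ are $e^{-qt/4}\big(\frac q2(t-t_0),1\big)$, $t_0\in\R$. The minimum of $\norm{b}_2^2/\norm{d}_2^2$ over $t_0$ is $q^2/4$ times the variance of the probability density proportional to $e^{-qt/2}$ on $[0,T]$, and this equals $\rho$. So the ratio \eqref{eq:threshold} of this cascade is $\theta_0$.

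By Step~1 of Lemma~\ref{lma:extremal}, the system belongs to $\Sys(q,\theta)$, and the minimizing trajectory $u_0=(b_0,d_0)$ with $\norm{u_0}_2=1$ has $b_0\perp\Us_1$. Take $y=(b_0,0)$, so that $\Ks_0=\R\times\{0\}$. Both $y$ and $Cu_0$ are orthogonal to $C\Us_1$. Moreover, $\ip{y,Cu_0}_2=\norm{y}_2^2=\theta_0$ and $\norm{Cu_0}_2^2=\theta$. Hence
\[
x^o=\frac{\theta_0}{\theta}\,u_0(0), \qquad \norm{\chi}_2^2=\frac{\theta_0(\theta-\theta_0)}{\theta}.
\]
The assertions follow from $d_0(0)^2\ge\norm{d_0}_2^2/T=(1-\theta_0)/T$.
\end{proof}

Here $\theta_0=\tau^2/48+\mathcal O(\tau^4)$. At $\theta=\theta_0$, the system is exactly observable and the data are free of noise, but BFN started from zero fails to recover the initial state for every choice of scalar gains. If $\tau^2/\theta\to0$, then Theorem~\ref{thm:example} and \eqref{eq:upper} with $k=k_1$ show that the worst-case state error of the discounted method over $\Sys(q,\theta)$ is
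\[
(1+o(1))\,\frac{q\sqrt T}{\sqrt{48}\,\theta}\norm{\chi}_2 .
\]
Since $\delta\sim\theta T$, the linear dependence on the dissipation and on $1/\delta$ found in \cite[Theorem~4.1]{Aalto} cannot be improved for general systems.

Finally, consider the wave equation $u_{tt}=\Delta u-a(x)u_t$ with Dirichlet conditions on a bounded domain, where $0\le a\le\epsilon$ need not be constant. In the energy space, \eqref{eq:diss} holds with $q=2\epsilon$. By \eqref{eq:k1}, Theorem~\ref{thm:upper} applies to the discount proportional to $e^{-\epsilon t}$ with $\mu=(\epsilon T)^2/12+\mathcal O((\epsilon T)^3)$, whenever $\theta>\mu$. The lower bound, in contrast, concerns the whole class $\Sys(q,\theta)$, and additional structure may allow one to circumvent it. For this wave equation, conjugating $A$ by the change of sign of the velocity produces $A^*$, so a method that knows this symmetry has access to the adjoint.

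\end{document}
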